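# Monotone Convergence of Overrelaxed Explicit AOR Methods for Five-Point Semilinear Elliptic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The parallel multisplitting explicit AOR method converges monotonically from upper and lower solutions when its parameters $r$ and $\omega$ do not exceed one. We ask how much overrelaxation this property tolerates. We treat self-adjoint five-point schemes on a rectangle, with multisplittings that reproduce a red-black or lexicographic sweep. For the constant-coefficient Neumann problem with central boundary differences, the SOR case is monotone for all nonlinearities with a given one-sided Lipschitz constant exactly when $\omega$ does not exceed Young's optimal parameter for the shifted matrix. For the Laplacian on a square, we find all monotone pairs $(r,\omega)$ under the Neumann condition, and all those with $r\le\omega$ under constant Robin or Dirichlet conditions. Among pairs with $r\le\omega$, the best monotone convergence rates for the linear part have orders $h$, $h^{3/2}$ and $h^2$, respectively. A comparison theorem and a nonlinear error estimate are also given.

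**Keywords**—Semilinear elliptic problem, Upper and lower solutions, Overrelaxation, Monotone convergence, Chebyshev polynomials.

## 1. INTRODUCTION

Consider the equation
$$-\sum_{i=1}^2\frac{\partial}{\partial x_i}\Big(a_i(x)\frac{\partial u}{\partial x_i}\Big)=f(x,u) \tag{1.1}$$
in a rectangle, with a Neumann, Robin or Dirichlet condition. Finite differences turn it into a system
$$AU=F(U)+G, \tag{1.2}$$
where $F(U)=(F_1(U_1),\dots,F_N(U_N))^\top$ is continuous, and $A=(a_{ij})$ is irreducible with
$$a_{ii}>0,\qquad a_{ij}\le0\quad(i\ne j),\qquad \sum_j a_{ij}\ge0. \tag{1.3}$$

Monotone iterations for (1.2) have two merits. Every step encloses all solutions lying between the starting vectors, and the limits are the extremal solutions even when uniqueness fails. Classical accounts are [1,2]. Parallel versions rest on the multisplittings of O'Leary and White [3] and the AOR method of Hadjidimos [4]; see Bai [5]. The work closest to ours is that of Wang [6]. He introduced an explicit multisplitting AOR method, allowed nonmonotone $F$ and the singular matrix of the Neumann problem, and proved monotone convergence for $0\le r\le1$, $0<\omega\le1$. He also showed that within this range a larger $\omega$ gives tighter enclosures.

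In that range the convergence rate is only $O(h^2)$, where $h$ is the mesh size. Young's optimal SOR method [7] has rate of order $h$, but its parameter is close to two. For $\omega>1$ the iteration matrix has negative entries, so the order-preserving argument of [1,2,6] breaks down. The monotone accelerations known to us, such as [8], solve a linear system at every step. This leads to the following question.

*Can the explicit method be overrelaxed without losing monotone convergence, and by how much?*

The answer depends on the boundary condition. Take $-\Delta u=f(x,u)$ on the unit square, with central differences, and require monotone convergence for every $f$ such that $f+\gamma u$ is nondecreasing in $u$, where $\gamma>0$. For the SOR case $r=\omega$, with a red-black or lexicographic sweep, we obtain Table 1.1.

Table 1.1. The largest monotone SOR parameter and the resulting rate for the linear part.

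| Boundary condition | Largest monotone $\omega$ | Order of the rate |
|---|---|---|
| Neumann | $2-\sqrt{2\gamma}\,h+O(h^2)$ (Young's value) | $h$ |
| Robin, $\partial_\nu u+\beta u=g$, constant $\beta>0$ | $2-\sqrt{6\beta h}+O(h)$ | $h^{3/2}$ |
| Dirichlet | $4-2\sqrt2+O(h^2)$ | $h^2$ |

Two earlier ideas motivate the proof. Garabedian [9] interpreted SOR as a difference scheme for a damped wave equation. Mawhin, Ortega and Robles-Pérez [10] proved maximum principles for that differential equation in two and three dimensions and used them with upper and lower solutions.

The discrete ingredient we need is the nonnegativity of the fundamental solution of the five-point wave scheme at its stability limit. This fact is known in other forms. The values of that solution are the creation rates for domino tilings of the Aztec diamond [11, Proposition 2], and their nonnegativity is also an instance of positive definiteness on spheres [12]. Our contribution is to connect this fact with the nonlinear iteration and to derive the parameter regions and rates.

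Section 2 describes the method and our hypotheses. Section 3 gives a criterion for monotone convergence and verifies it in an explicit parameter region. Section 4 compares the sequences and estimates their errors. Section 5 proves the sharpness statements and treats a logistic problem.

## 2. THE METHOD AND THE BASIC HYPOTHESES

Inequalities between vectors or matrices are entrywise, and $\rho(\cdot)$ is the spectral radius. Fix a diagonal matrix $M\ge0$ such that $\hat A=A+M$ is nonsingular; this is automatic if $M\neq0$. Put
$$D=\operatorname{diag}(\hat A),\qquad J=I-D^{-1}\hat A,\qquad \mu=\rho(J),\qquad \Phi(U)=F(U)+MU+G.$$
Then $\hat A^{-1}\ge0$, $J\ge0$ and $\mu<1$ (see [13]).

Let $S_1,\dots,S_\alpha$ cover the index set. Let $E_k\ge0$ be diagonal matrices supported on $S_k$ with $\sum_kE_k=I$. Let $\mathcal L$ be the strictly lower triangular part of $-A$, and let $0\le\mathcal L_k\le\mathcal L$ be supported on $S_k\times S_k$. For $r\ge0$ and $\omega>0$, the method (2.1),(2.2) of [6] reads
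$$U^{m+1}=U^m-B\big(AU^m-F(U^m)-G\big),\qquad B=\omega\sum_kE_k(D-r\mathcal L_k)^{-1}.$$
The matrix $B$ is triangular and nonsingular. With $T=I-B\hat A$, the method becomes
$$U^{m+1}=TU^m+B\Phi(U^m). \tag{2.1}$$

**DEFINITION 2.1.** *The data $F,G,\underline U,\overline U$ are* admissible *if*
$$\underline U\le\overline U,\qquad \hat A\underline U\le\Phi(\underline U),\qquad \hat A\overline U\ge\Phi(\overline U),$$
*and each $\Phi_i$ is continuous and nondecreasing on $[\underline U_i,\overline U_i]$. The pair $(r,\omega)$ is* monotone *if, for all admissible data, the sequences (2.1) started at $\underline U$ and $\overline U$ satisfy*
$$\underline U^m\le\underline U^{m+1}\le\overline U^{m+1}\le\overline U^m,\qquad m\ge0, \tag{2.2}$$
*and converge to the minimal and maximal solutions $\underline U^*,\overline U^*$ of (1.2) between $\underline U$ and $\overline U$.*

These are the assumptions on the data and the conclusion of [6, Theorem 3.1]. All necessity statements below refer to this whole class of data.

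Except in Theorem 3.1, we assume the following.

* **(H1)** The unknowns are indexed by a grid $\{0,\dots,n_1\}\times\{0,\dots,n_2\}$ with $n_1,n_2\ge2$. For $i\ne j$, $a_{ij}\neq0$ exactly when $i,j$ are horizontal or vertical neighbours, written $i\sim j$. A positive diagonal similarity makes $A$ symmetric.
* **(H2)** The numbering is red-black or lexicographic.
* **(H3)** $B=\omega(D-r\mathcal L)^{-1}$.

Hypothesis (H3) holds for the sequential sweep. For red-black numbering it also holds with any number of processors and one layer of overlap. Indeed, let $\mathcal L_k$ be the restriction of $\mathcal L$ to $S_k\times S_k$, and let $S_k$ contain the neighbours of every black point at which $E_k$ is positive. Then
$$(D-r\mathcal L_k)^{-1}=D^{-1}+rD^{-1}\mathcal L_kD^{-1},\qquad \sum_kE_k\mathcal L_k=\mathcal L,$$
which gives (H3).

In the red-black case, define the level $\ell(i)$ to be $0$ at red points, which are numbered first, and $1$ at black points. In the lexicographic case, let it be the sum of the two grid coordinates. Neighbours with $i>j$ then satisfy $\ell(i)=\ell(j)+1$. Write $X_-$ and $X_+$ for the strictly lower and upper parts of a matrix $X$, and put $Z_s=\operatorname{diag}(s^{\ell(i)})$ for $s\neq0$. If $X$ is supported on pairs of neighbours, then
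$$Z_sXZ_s^{-1}=sX_-+s^{-1}X_+. \tag{2.3}$$

Fix $\theta\in(0,1)$. Let $W$ be the transition matrix of the walk on the grid that takes each horizontal step with probability $\theta/2$ and each vertical step with probability $(1-\theta)/2$. A step leaving the grid is replaced by the opposite step. Define
$$\kappa=\min_{i\sim j}\Big(\frac{J_{ij}J_{ji}}{W_{ij}W_{ji}}\Big)^{1/2}. \tag{2.4}$$
Let $k_i\in\{0,1,2\}$ be the number of sides of the grid containing $i$. The walk is reversible with weights $2^{-k_i}$. Thus $J$ and $W$ are diagonally similar to the symmetric matrices with entries $\sqrt{J_{ij}J_{ji}}$ and $\sqrt{W_{ij}W_{ji}}$. Consequently
$$S^{-1}JS\ge\kappa W \tag{2.5}$$
for some positive diagonal $S$, and $0<\kappa\le\mu$.

Finally, put
$$\omega_*(\kappa)=\frac{2}{1+\sqrt{1-\kappa^2}},\qquad
\mathcal R(\kappa)=\Big\{(r,\omega):\ 0\le r\le\omega_*(\kappa),\ \ 0<\omega\le\frac4{4-r\kappa^2}\Big\}.$$
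The number $\omega_*(\kappa)$ is the smaller root of $\kappa^2r^2-4r+4$, and the other root exceeds two. Hence $\mathcal R(\kappa)$ contains $[0,1]\times(0,1]$ and all $(r,r)$ with $0<r\le\omega_*(\kappa)$. Its componentwise largest element is $(\omega_*(\kappa),\omega_*(\kappa))$.

## 3. THE MONOTONE CONVERGENCE OF THE METHOD

Since $T_{11}=1-\omega$, the usual condition $T\ge0$ excludes $\omega>1$. We replace it by a condition on the matrices
$$K_m=T^mB,\qquad m\ge0.$$

**THEOREM 3.1.** *For any multisplitting as in Section 2, the pair $(r,\omega)$ is monotone if and only if $\rho(T)<1$ and $K_m\ge0$ for all $m$.*

PROOF. Suppose the two conditions hold. Then $\sum_{s\ge m}K_s=T^m\hat A^{-1}$, so iterating (2.1) gives
$$U^m=\sum_{s=0}^\infty K_sY^{m-1-s},\qquad
Y^j=\begin{cases}\Phi(U^j),&j\ge0,\\ \hat AU^0,&j<0.\end{cases} \tag{3.1}$$
Assume that $\underline U^0\le\dots\le\underline U^m\le\overline U^m\le\dots\le\overline U^0$, which is true for $m=0$. Admissibility yields
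$$\underline Y^{j-1}\le\underline Y^j\le\overline Y^j\le\overline Y^{j-1}\qquad\text{for all integers } j\le m.$$
Substitution in (3.1) gives (2.2) for this $m$ and completes the induction.

The two limits are fixed points of (2.1), and they solve (1.2) because $B$ is nonsingular. Any solution between $\underline U$ and $\overline U$ may replace either starting vector, and it generates a constant sequence. It therefore lies between the limits.

Conversely, let $e_j$ be a coordinate vector. The data $F(U)=-MU$, $G=0$, $\underline U=0$, $\overline U=\hat A^{-1}e_j$ are admissible, and zero is the only solution. If the pair is monotone, then $\overline U^m=T^m\hat A^{-1}e_j\to0$ and $K_me_j=\overline U^m-\overline U^{m+1}\ge0$. Since $j$ is arbitrary, both conditions follow. ∎

The next lemma shows that, once $K_m\ge0$ is known, convergence and its rate are easy to determine.

**LEMMA 3.1.** *Assume (H1)–(H3) and $K_m\ge0$ for all $m$. Then $\rho(T)$ is an eigenvalue of $T$, and $\rho(T)<1$ if and only if $r\le\omega_*(\mu)$. In that case,*
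$$\frac{\omega(1-\mu^2)}{2-r\mu^2}\le1-\rho(T)\le\frac{2\omega(1-\mu^2)}{2-r\mu^2}. \tag{3.2}$$

PROOF. The series $\sum K_m\zeta^m=(I-\zeta T)^{-1}B$ has radius of convergence $1/\rho(T)$. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius is singular at the positive point of its circle of convergence. So $\rho(T)$ is an eigenvalue; this is trivial if $\rho(T)=0$.

The number $1-\omega\nu$ is an eigenvalue of $T$ exactly when $(1-\nu)I-(1-r\nu)J_--J_+$ is singular. The spectrum of $J$ is real and, by (2.3), symmetric about zero. Using (2.3) again, or triangularity if $r\nu=1$, the condition becomes the classical relation [4,7]
$$(1-\nu)^2=(1-r\nu)\mu_j^2\quad\text{for some eigenvalue }\mu_j\text{ of }J. \tag{3.3}$$
Let $\nu_1,\nu_2$ be the roots of
$$q(\nu)=(1-\nu)^2-(1-r\nu)\mu^2=\nu^2-(2-r\mu^2)\nu+1-\mu^2,$$
and write $\rho(T)=1-\omega\nu_0$.

Suppose $1-r\nu_0<0$. Then (3.3) forces $\nu_0=1$, so $\omega\le1<r$. The eigenvalues belonging to $\nu_1,\nu_2$ then have product
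$$(1-\omega)^2+\omega\mu^2(r-\omega)>\rho(T)^2,$$
which is impossible.

Hence $1-r\nu_0\ge0$, and (3.3) gives $q(\nu_0)\le0$. The roots are therefore real, say $\nu_1\le\nu_0\le\nu_2$. Since $1-\omega\nu_1$ is an eigenvalue, $\nu_0=\nu_1$.

As $\nu_1\nu_2>0$, we have $\rho(T)<1$ exactly when $r\mu^2<2$. Reality of the roots means $\mu^2r^2-4r+4\ge0$, and under this condition $r\mu^2<2$ is equivalent to $r\le\omega_*(\mu)$. Finally, $\nu_1=(1-\mu^2)/\nu_2$ and $\frac12(2-r\mu^2)\le\nu_2\le2-r\mu^2$, which gives (3.2). ∎

Let $P_t$ be the Chebyshev polynomials of the second kind, defined by
$$(1-2zx+z^2)^{-1}=\sum_{t\ge0}P_t(x)z^t.$$
The following lemma is the known positivity property mentioned in the introduction, transferred to the rectangle. We include a short proof.

**LEMMA 3.2.** *$P_t(W)\ge0$ for all $t\ge0$.*

PROOF. For $X\in SU(2)$, let $X^{(t)}$ be its $t$-th symmetric power, written as a unitary matrix in the normalized monomial basis. If $X$ has eigenvalues $e^{\pm\mathrm i\varphi}$, then
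$$\operatorname{tr}X^{(t)}=\sum_{a=0}^te^{\mathrm i(t-2a)\varphi}=P_t(\tfrac12\operatorname{tr}X).$$
Put $\Lambda(\varphi)=\operatorname{diag}(e^{\mathrm i\varphi},e^{-\mathrm i\varphi})$ and choose
$$X=\Lambda\big(\tfrac{\xi+\eta}2\big)\,O\,\Lambda\big(\tfrac{\xi-\eta}2\big)\,O^*,\qquad
O=\begin{pmatrix}\sqrt\theta&-\sqrt{1-\theta}\\ \sqrt{1-\theta}&\sqrt\theta\end{pmatrix}.$$
Then $\frac12\operatorname{tr}X=\theta\cos\xi+(1-\theta)\cos\eta$. Since symmetric powers respect products,
$$P_t\big(\theta\cos\xi+(1-\theta)\cos\eta\big)=\sum_{a,b=0}^t\big|O^{(t)}_{ab}\big|^2e^{\mathrm i(t-a-b)\xi+\mathrm i(b-a)\eta}.$$
The left side is the symbol of $P_t(W_\infty)$, where $W_\infty$ is the unrestricted walk on $\mathbf Z^2$. Hence $P_t(W_\infty)\ge0$.

Extend a grid function $v$ to $\tilde v$ on $\mathbf Z^2$ by repeated even reflection in the sides. Then $W_\infty\tilde v$ is the extension of $Wv$, so $P_t(W_\infty)\tilde v$ is the extension of $P_t(W)v$. Thus $v\ge0$ implies $P_t(W)v\ge0$. ∎

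**THEOREM 3.2.** *Assume (H1)–(H3). Every pair in $\mathcal R(\kappa)$ is monotone. Conversely, every monotone pair satisfies*
$$r\le\omega_*(\mu),\qquad \omega\big(1-r(J^2)_{ii}\big)\le1\quad\text{for all }i. \tag{3.4}$$

PROOF. By (H3),
$$\sum_{m\ge0}K_m\zeta^m=\big[(1-\zeta)B^{-1}+\zeta\hat A\big]^{-1}=\omega\,Q(\zeta)^{-1}D^{-1}, \tag{3.5}$$
where
$$Q(\zeta)=\big(1+(\omega-1)\zeta\big)I-\big(r+(\omega-r)\zeta\big)J_--\omega\zeta J_+.$$

Let $(r,\omega)\in\mathcal R(\kappa)$. Since $\omega_*(\kappa)\le\omega_*(\mu)$, Theorem 3.1 and Lemma 3.1 reduce the first assertion to $K_m\ge0$. A positive diagonal similarity preserves the signs of the coefficients of $Q^{-1}$, so by (2.5) we may assume $J\ge\kappa W$.

First let $r\le\omega$. Put $b=r\omega\kappa^2/4$. The definition of $\mathcal R(\kappa)$ gives $b\ge\omega-1$. Write $Q=Q_0-Q_1$, with
$$Q_0=(1+b\zeta)I-r\kappa W_--\omega\kappa\zeta W_+,$$
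$$Q_1=(b-\omega+1)\zeta I+r(J_--\kappa W_-)+(\omega-r)\zeta J_-+\omega\zeta(J_+-\kappa W_+).$$
The coefficients of $Q_1$ are nonnegative. We claim that those of $Q_0^{-1}$ are nonnegative too.

This is clear if $r=0$. If $r>0$, take a small $\zeta>0$ and put $z=\sqrt{b\zeta}$ and $s=r\kappa/(2z)$. By (2.3),
$$Q_0=Z_s\big((1+z^2)I-2zW\big)Z_s^{-1}.$$
With $d=\ell(i)-\ell(j)$, it follows that
$$(Q_0^{-1})_{ij}=(r\kappa/2)^d\sum_{t\ge0}P_t(W)_{ij}\,z^{t-d}.$$
Each step of the walk changes the level by one, and $P_t$ has degree $t$ and the parity of $t$. So only terms with $t-d\in\{0,2,4,\dots\}$ occur. Since $z^2=b\zeta$, the claim follows from Lemma 3.2.

The constant term of $Q_0^{-1}Q_1$ is strictly lower triangular. Therefore only finitely many terms of
$$Q^{-1}=\sum_{k\ge0}(Q_0^{-1}Q_1)^kQ_0^{-1}$$
contribute to each power of $\zeta$. All contributions are nonnegative, so $K_m\ge0$.

Next let $\omega<r$. Denote by $T',B',K'_m$ the matrices for the pair $(r,r)$, which has just been treated. With $\tau=\omega/r$ we have $B=\tau B'$ and $T=(1-\tau)I+\tau T'$. Hence $K_m$ is a nonnegative combination of $K'_0,\dots,K'_m$.

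For the converse, the first inequality in (3.4) comes from Theorem 3.1 and Lemma 3.1. A closed walk has equally many ascending and descending steps, so
$$(Q^{-1})_{ii}=\sum_{k\ge0}(J^{2k})_{ii}\frac{\big[\omega\zeta(r+(\omega-r)\zeta)\big]^k}{(1+(\omega-1)\zeta)^{2k+1}}.$$
The coefficient of $\zeta$ is $1-\omega+r\omega(J^2)_{ii}$. It is nonnegative because $K_1\ge0$. ∎

Consider now the Neumann problem for (1.1) with constant $a_1,a_2$ and a uniform mesh in each direction. Eliminate the exterior points by central differences, and let $M$ be a positive multiple of $I$. Then $J=\mu W$ for a suitable $\theta$, so $\kappa=\mu$.

**COROLLARY 3.1.** *For this Neumann problem, under (H2) and (H3), the SOR pair $(\omega,\omega)$ is monotone if and only if*
$$0<\omega\le\frac2{1+\sqrt{1-\mu^2}}.$$
*The upper bound is Young's optimal parameter for $A+M$.*

**REMARK 3.1.** This corollary fails in three dimensions. The derivation of the second inequality in (3.4) applies equally to the seven-point Laplacian, for which $(J^2)_{ii}\le1/6$ away from the boundary. Convergence of SOR requires $\omega<2$, so monotone convergence forces $\omega\le3-\sqrt3$.

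## 4. COMPARISON AND ERROR ESTIMATE FOR THE MONOTONE SEQUENCES

We first extend [6, Theorem 4.1] to the larger region. The result also covers the improvement with increasing $r$, an effect observed numerically in [6].

**THEOREM 4.1.** *Assume (H1)–(H3). Let $(r,\omega)$ and $(r',\omega')$ belong to $\mathcal R(\kappa)$, with $r\le r'$ and $\omega\le\omega'$. For the same admissible data, the corresponding sequences satisfy*
$$\underline U^m\le\underline U'^m\le\overline U'^m\le\overline U^m,\qquad m\ge0.$$
*Thus, within $\mathcal R(\kappa)$, the choice $r=\omega=\omega_*(\kappa)$ gives the tightest enclosure at every step.*

PROOF. Since $(r',\omega)\in\mathcal R(\kappa)$, we may change one parameter at a time. Put $H_m=\sum_{s\ge m}K_s=T^m\hat A^{-1}$. We claim that $H_m\ge H'_m$.

If $r=r'$, then $T$ is a convex combination of $I$ and $T'$. So $H_m$ is a convex combination of $H'_0,\dots,H'_m$, each of which is at least $H'_m$.

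If $\omega=\omega'$, use $T-T'=B'(B^{-1}-B'^{-1})(I-T)$ and telescope $T^m-T'^m$. This gives
$$H_m-H'_m=\sum_{a+b=m-1}K'_a(B^{-1}-B'^{-1})K_b=\frac{r'-r}{\omega}\sum_{a+b=m-1}K'_a\mathcal LK_b\ge0.$$

Summation by parts in (3.1) yields
$$\overline U^m=\hat A^{-1}\overline Y^{m-1}+\sum_{s=1}^mH_s\big(\overline Y^{m-1-s}-\overline Y^{m-s}\big).$$
The differences in parentheses are nonnegative. Replacing $H_s$ by $H'_s$ and summing back, we obtain
$$\overline U^m\ge\sum_{s\ge0}K'_s\overline Y^{m-1-s}.$$
If $\overline U^j\ge\overline U'^j$ for $0\le j<m$, then $\overline Y^j\ge\overline Y'^j$ for all $j<m$, and the right side is at least $\overline U'^m$. Induction proves the assertion for the upper sequences. Reversing the inequalities proves it for the lower ones. ∎

For a monotone pair, (3.1) also gives
$$\overline U^m-\overline U^*\ge H_m\hat A(\overline U-\overline U^*),$$
with equality when $F(U)=-MU$. Hence $\rho(T)$ is a lower bound for the asymptotic convergence factor whenever all components of $\hat A(\overline U-\overline U^*)$ are positive. The next theorem gives an upper bound under a stability assumption on the limit. It does not require uniqueness between $\underline U$ and $\overline U$.

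**THEOREM 4.2.** *Assume (H1)–(H3), let $(\omega,\omega)$ be monotone, and take admissible data. Suppose that*
$$F_i(s)-F_i(\overline U_i^*)\le\sigma_i(s-\overline U_i^*),\qquad \overline U_i^*\le s\le\overline U_i.$$
*Put $\Sigma=\operatorname{diag}(\sigma_i)$. Suppose that a positive vector $\phi$ and constants $\delta>0$ and $c,C\ge0$ satisfy*
$$0\le\Sigma+M\le cD,\qquad (A-\Sigma)\phi\ge\delta D\phi,\qquad \hat A(\overline U-\overline U^*)\le CD\phi.$$
*Let $\chi=2/\omega-1+c$, $z=2\chi/(2\chi+\delta)$ and $\ell^*=\max_i\ell(i)$. Then*
$$0\le\overline U^m-\overline U^*\le\frac{2C}{\delta}\,z^{2m-\ell^*-1}\phi,\qquad m\ge0. \tag{4.1}$$

PROOF. By (3.4), $\omega<2$, so $0<z<1$. Put $\Gamma=\Sigma+M$. For $z\le t\le1$, (2.3) gives
$$B^{-1}(t^2I-T)=Z_t\big(t\hat A-\varepsilon_tD\big)Z_t^{-1},\qquad \varepsilon_t=(1-t)\Big(\frac{1+t}\omega-1\Big).$$
Since $(1-t)\chi\le t\delta/2$,
$$(t\hat A-\varepsilon_tD)\phi\ge\Gamma\phi+\big(t\delta-(1-t)\chi\big)D\phi\ge\Gamma\phi+\tfrac12t\delta D\phi. \tag{4.2}$$
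A matrix with nonpositive off-diagonal entries that maps a positive vector to a positive vector is nonsingular. Thus $T$ has no eigenvalue in $[z^2,1]$, and Lemma 3.1 gives $\rho(T)<z^2$.

Set
$$\psi=2C\delta^{-1}z^{-\ell^*-1}Z_z\phi,\qquad y=B^{-1}(z^2I-T)\psi.$$
By (4.2) and $\rho(T)<z^2$,
$$y\ge\Gamma\psi+CD\phi,\qquad \psi=\sum_{s\ge0}z^{-2s-2}K_sy.$$

We show by induction that $V^m=\overline U^m-\overline U^*$ is at most $z^{2m}\psi$. By (3.1),
$$V^m=\sum_{s\ge0}K_s\big(\overline Y^{m-1-s}-\Phi(\overline U^*)\big).$$
For $j<0$, we have $\overline Y^j-\Phi(\overline U^*)=\hat AV^0\le y\le z^{2j}y$. For $0\le j<m$, the induction hypothesis gives $\overline Y^j-\Phi(\overline U^*)\le\Gamma V^j\le z^{2j}y$. Summing yields $V^m\le z^{2m}\psi$, and (4.1) follows because $Z_z\le I$. ∎

The substitution $U\mapsto-U$ gives the corresponding estimate for the lower sequence.

## 5. APPLICATIONS

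Consider $-\Delta u=f(x,u)$ on the unit square. Take $h=1/n$ with $n\ge4$, $F_i(s)=h^2f(x_i,s)$, $M=\gamma h^2I$ with $\gamma>0$, and $\theta=1/2$. Assume (H2) and (H3).

For $\partial_\nu u+\beta u=g$ with constant $\beta\ge0$, all mesh points are unknowns. Central differences give
$$A=4(I-W)+2\beta h\operatorname{diag}(k_i),\qquad J=\operatorname{diag}(p_{k_i})W,\qquad p_k=\frac4{4+2k\beta h+\gamma h^2}.$$
For the Dirichlet condition, the grid in (H1) consists of the interior points, and $J_{ij}=p_0/4$ for $i\sim j$. In each case (H1) holds, and the minimum in (2.4) is attained on the edges at a corner of the grid. There $W_{ij}W_{ji}=1/8$, so
$$\kappa^2=\begin{cases}p_0^2,&\text{Neumann }(\beta=0),\\ p_1p_2,&\text{Robin }(\beta>0),\\ p_0^2/2,&\text{Dirichlet}.\end{cases} \tag{5.1}$$

**THEOREM 5.1.** *For these problems, with $\kappa$ given by (5.1), the following hold.*

(i) *In the Neumann case, a pair $(r,\omega)$ is monotone if and only if it belongs to $\mathcal R(\kappa)$.*

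(ii) *In the Robin and Dirichlet cases, a pair with $r\le\omega$ is monotone if and only if it belongs to $\mathcal R(\kappa)$.*

*In all three cases, SOR is monotone exactly for $0<\omega\le\omega_*(\kappa)$.*

PROOF. Sufficiency is Theorem 3.2. At a corner $i$ we have $(J^2)_{ii}=\kappa^2/4$. By (3.4), every monotone pair therefore satisfies
$$r\le\omega_*(\mu)<2,\qquad \omega\le\frac4{4-r\kappa^2}<2. \tag{5.2}$$
In the Neumann case $\mu=\kappa$, which proves (i). If $r\le\omega$, then (5.2) gives $\kappa^2r^2-4r+4\ge0$. Since $r<2$, this implies $r\le\omega_*(\kappa)$ and proves (ii). ∎

Expanding $\omega_*(\kappa)$ in $h$ gives the middle column of Table 1.1. We now prove the last column. Below, $\asymp$ denotes two-sided bounds with positive constants independent of small $h$.

**THEOREM 5.2.** *Fix $\gamma$ and $\beta$, and let $\rho_h$ be the infimum of $\rho(T)$ over monotone pairs with $r\le\omega$. Then*
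$$1-\rho_h\asymp\begin{cases}h,&\text{Neumann},\\ h^{3/2},&\text{Robin},\\ h^2,&\text{Dirichlet}.\end{cases}$$
*These orders are attained by $r=\omega=\omega_*(\kappa)$. In the Neumann and Dirichlet cases they remain optimal among all monotone pairs. For $r,\omega\le1$, one has $1-\rho(T)=O(h^2)$ in all three cases.*

PROOF. The row sums of $J$ and its principal submatrix on the interior points give $p_0\cos\pi h\le\mu\le p_0$. Hence $1-\mu^2\asymp h^2$. By (3.2), uniformly over monotone pairs,
$$1-\rho(T)\asymp\frac{\omega h^2}{2-r+h^2}. \tag{5.3}$$
The right side increases with $r$ and $\omega$, and $2-\omega_*(\kappa)$ has order $h$, $h^{1/2}$ and $1$ in the three cases. With Theorem 5.1, this proves everything except the Dirichlet assertion for $\omega<r$.

For that assertion, by (5.2) and (5.3), it suffices to exclude a sequence of monotone pairs with $h\to0$ and $r\to2$. Put $\zeta=1/(1+\omega s)$ with $s>0$. Then
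$$Q(\zeta)=\omega\zeta\big[(1+s)I-(1+rs)J_--J_+\big].$$
The bracket is diagonally similar to $(1+s)I-\sqrt{1+rs}\,J$, and $\sqrt{1+rs}<1+s$. Hence (3.5) gives
$$\Psi_h(s):=\sum_{k\ge0}(J^{2k})_{ii}\frac{(1+rs)^k}{(1+s)^{2k+1}}=D_{ii}\sum_{m\ge0}\frac{(K_m)_{ii}}{(1+\omega s)^{m+1}}.$$
Since $K_m\ge0$, the function $\Psi_h$ is convex.

Choose $i$ to be an unknown nearest to the midpoint of a side. We have $0\le(J^{2k})_{ii}\le1$. By the reflection principle, as $h\to0$,
$$(J^{2k})_{ii}\to c_k=16^{-k}\Big[\binom{2k}{k}^2-\binom{2k}{k+1}^2\Big].$$
Stirling's formula gives $c_k\sim2/(\pi k^2)$. By dominated convergence, $\Psi_h(s)$ tends for every $s>0$ to
$$\Psi(s)=\frac1{1+s}\sum_{k\ge0}c_k(1-v^2)^k,\qquad v=\frac s{1+s}.$$
Thus $\Psi$ is convex, and it is continuous at zero because $\sum c_k<\infty$.

As $s\to0$,
$$E(s):=\sum_kc_k\big(1-(1-v^2)^k\big)\asymp\sum_{k\ge1}k^{-2}\min\{1,kv^2\}\asymp s^2\log(1/s).$$
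Consequently
$$\Psi(s)=\Psi(0)(1-s)-\frac{E(s)}{1+s}+O(s^2).$$
For small $s>0$, the graph of $\Psi$ lies strictly below its tangent at zero. This contradicts convexity. ∎

**REMARK 5.1.** A gain in order does not require constant coefficients. Suppose that (H1)–(H3) hold, $J\ge(1-C_1h)W$ and $M\ge c_1h^2D$, with positive constants $C_1,c_1$. Then $\kappa\ge1-C_1h$ and $\mu\le1-c_1h^2$. By Theorem 3.2 and (3.2), the choice $r=\omega=\omega_*(\kappa)$ is monotone and has $1-\rho(T)\ge c_2h^{3/2}$ for some $c_2>0$ and small $h$. This covers the conservative scheme for $-\nabla\cdot(a\nabla u)$ with a positive Lipschitz scalar $a$, reflected evenly at the boundary, under Neumann or bounded Robin conditions.

As a nonlinear example, consider the logistic problem
$$-\Delta u=u\big(\lambda(x)-u\big),\qquad \partial_\nu u=0,\qquad 0<\lambda_0\le\lambda(x)\le\lambda_1.$$
The data $\underline U=0$ and $\overline U=\lambda_1$ are admissible with $\gamma=2\lambda_1$. The matrix $A$ is singular, $F$ is not monotone, and zero is a solution. The constant $\lambda_0$ is a lower solution, so the maximal solution satisfies $\overline U^*\ge\lambda_0$.

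By concavity we may take $\sigma_i=h^2(\lambda(x_i)-2\overline U_i^*)$ in Theorem 4.2. For $\phi=\overline U^*$ we have $[(A-\Sigma)\phi]_i=h^2\phi_i^2$. The hypotheses therefore hold with
$$\delta=\frac{\lambda_0h^2}{4+\gamma h^2},\qquad c=\frac{3\lambda_1h^2}4,\qquad C=\frac{3\lambda_1^2h^2}{4\lambda_0}.$$
For $r=\omega=\omega_*(p_0)$ we get $\chi\asymp h$ and $1-z\asymp h$, while $\ell^*\le2/h$. Hence the iterates decrease monotonically and
$$\|\overline U^m-\overline U^*\|_\infty\le C_0e^{-c_0mh},$$
where $C_0,c_0>0$ depend only on $\lambda_0$ and $\lambda_1$. Accuracy $\varepsilon$ is reached in $O(h^{-1}\log(1/\varepsilon))$ explicit sweeps.

Table 5.1 evaluates the thresholds from (5.1). For the Neumann problem with $h=1/100$, the factor $\rho(T)$ falls from $0.99925$ at $r=\omega=1$ to $0.9467$ at the threshold. The asymptotic rate $-\log\rho(T)$ is about 73 times larger.

Table 5.1. The largest monotone SOR parameter for $\gamma=15$.

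| $h$ | Neumann | Robin ($\beta=1$) | Dirichlet |
|---|---|---|---|
| $1/20$ | 1.761 | 1.544 | 1.167 |
| $1/100$ | 1.947 | 1.778 | 1.171 |

**REMARK 5.2.** For $\omega<r$, we have not determined the exact Robin and Dirichlet regions or the best Robin rate. For multisplittings that violate (H3), including the one used in the experiments of [6], only the criterion of Theorem 3.1 applies.
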